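# The Held–Karp Gap of Asymmetric TSP: At Most 3 for Node-Weighted Costs, and an Instance-Dependent Bound in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Held–Karp relaxation of the asymmetric traveling salesman problem (ATSP) has integrality gap at most $3$ on node-weighted digraphs. For unweighted digraphs, the best published bound is $3+2\sqrt2\approx 5.83$. For arbitrary costs, we show that some tour costs at most twice the Held–Karp bound plus the cost of one passage through each set of a strongly laminar optimal dual solution. The gap is therefore at most $d+1$ when this solution has nesting depth $d$.

Both results follow from an existence theorem for arborescences that are nearly balanced on every cut. They are not polynomial-time algorithms for finding the tours, and they do not lower the worst-case constant for unrestricted costs.

## 1 Introduction

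In the ATSP we are given a strongly connected digraph $G=(V,E)$ with arc costs $c\ge0$. We seek a cheapest *tour*, that is, a closed walk through all vertices. We write $\mathsf{OPT}$ for its cost and $\mathsf{OPT}_{\mathsf{HK}}$ for the value of the Held–Karp relaxation.

Frieze, Galbiati and Maffioli [5] gave a logarithmic approximation. Asadpour, Goemans, Mądry, Oveis Gharan and Saberi [3] used thin trees to find a tour of cost $O(\log n/\log\log n)\cdot\mathsf{OPT}_{\mathsf{HK}}$. Anari and Oveis Gharan [2] lowered the bound on the gap to $\mathrm{poly}\log\log n$. The first constant is due to Svensson, Tarnawski and Végh [15]. It was reduced by Traub and Vygen [16, 17], by Vygen [18], and by Hajiaghayi and Yun [8], whose bound is about $12.26$. The recent proof of the strong thin tree conjecture [13] gives another route to a constant, which is unspecified.

An instance is *node-weighted* if there are weights $w\ge 0$ with $c(u,v)=w(v)$ for every arc $(u,v)$. Svensson [14] obtained the first constant for this class. For unit weights, Vygen [18] bounds the gap by $3+2\sqrt2$. The gap is at least $2$ [4], even for unit weights [11].

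**Theorem 1.1.** *Every node-weighted instance satisfies*
$$\mathsf{OPT}\le \mathsf{OPT}_{\mathsf{HK}}+2w(V)\le 3\,\mathsf{OPT}_{\mathsf{HK}}.$$
*If some optimal solution of the relaxation (1) has integral in-degrees, then $\mathsf{OPT}\le 2\,\mathsf{OPT}_{\mathsf{HK}}$.*

For arbitrary costs we use an optimal dual solution, given by weights $y_S$ on a laminar family $\mathcal L$. These weights sum to $\mathsf{OPT}_{\mathsf{HK}}$. Let $\Delta_S$ be the worst-case cost of passing through $S$, as defined in Section 3. Let $\mathrm{depth}(S)$ be the number of members of $\mathcal L$ that contain $S$, including $S$ itself.

**Theorem 1.2.** *For every instance and every dual solution $(\mathcal L,y)$ as in Lemma 3.1,*
$$\mathsf{OPT}\le 2\,\mathsf{OPT}_{\mathsf{HK}}+\sum_{S\in\mathcal L}\Delta_S\le\sum_{S\in\mathcal L}(1+\mathrm{depth}(S))\,y_S .$$

This improves on the gap bound of [8] whenever the $y$-weighted average depth is at most $11$. It also gives small constants for some instances of unbounded depth (Corollary 5.4).

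These results fall short of a better approximation algorithm for general ATSP in two ways. The last bound is not a universal constant. Also, although all the bounds can be evaluated in polynomial time, our proofs do not find the tours in polynomial time.

### 1.1 Trees of Small Imbalance

The method of [3] chooses a spanning tree and completes it to an Eulerian multigraph by a flow. Thinness limits the number of tree arcs in each cut. The flow, however, only has to compensate for the *difference* between the numbers of entering and leaving tree arcs. We control this difference directly.

Suppose a set $U$ contains $s$ disjoint parts, none of which receives an arc from the rest of $U$. An arborescence rooted outside $U$ must then enter $U$ at least $s$ times. We show that every integer submodular bound that allows for this obstruction is met by a single arborescence, on all cuts at once.

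### 1.2 Exchanges and Frozen Subtrees

We start from an arborescence whose worst violation of the bound is as small as possible. Certain one-arc exchanges move the violation without increasing it. We forbid these exchanges to alter a chosen subtree, and take this subtree as large as possible subject to the violation being unable to reach its leaves. Counting the arcs that enter the reachable region then gives a contradiction.

The exchanges descend from those of Gallai and Milgram [7] and of Las Vergnas [12] for arborescences with few leaves. The nested argument is in the spirit of Fürer and Raghavachari [6] and Haxell [9]. Hypotheses that count components go back to Win [19] and to Jackson and Wormald [10]. A related rerouting method for spanning closed trails appears in [20]. Rounding the relaxation to a walk with few visits per vertex was studied by An, Kleinberg and Shmoys [1]. The laminar structure, and the idea of pricing a passage through a contracted set, come from [15, 16].

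**Construction 1** (the tour of Theorem 1.2).

1. Solve the relaxation, obtain $\mathcal L$, and contract its maximal sets.
2. Choose an arborescence of small imbalance. Complete it to a spanning walk that visits each contracted set at most twice.
3. In each contracted set, expand one visit recursively into a walk that covers the set. Expand the other visit, if there is one, into a cheapest passage.

Section 2 fixes notation and Section 3 describes the relaxation. Section 4 states the arborescence theorem and converts it into a theorem on walks. Section 5 deduces Theorems 1.1 and 1.2. Section 6 proves the arborescence theorem.

## 2 Notation

We assume $|V|\ge2$. Digraphs have no loops or parallel arcs, but a walk may repeat arcs. For a vertex set $U$, the sets $\delta^-(U)$ and $\delta^+(U)$ consist of the arcs entering and leaving $U$. We write $\Gamma(U)$ for the set of heads of the arcs in $\delta^+(U)$, so $\Gamma(U)\cap U=\emptyset$.

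For a vector $f$ and a set $B$, let $f(B)=\sum_{i\in B}f(i)$. The expression $[P]$ equals $1$ if $P$ holds and $0$ otherwise.

An *arborescence* is a tree directed away from its root. A *leaf* is a vertex with no outgoing tree arc. In particular, the root of a one-vertex arborescence is a leaf.

## 3 The Held–Karp Relaxation

We use the relaxation in the following form:
$$\min\Big\{\sum_{a\in E}c(a)x_a:\ x\ge0,\ \ x(\delta^-(v))=x(\delta^+(v))\ \ \forall v,\ \ x(\delta^-(U))\ge1\ \ \forall\,\emptyset\ne U\subsetneq V\Big\}.\tag{1}$$
The formulation in [3] is posed on the metric closure and also fixes all degrees to $1$. Expanding its arcs into shortest paths gives a solution of (1) of the same cost. Thus our upper bounds on $\mathsf{OPT}/\mathsf{OPT}_{\mathsf{HK}}$ hold for that formulation too.

Every feasible $x$ has a strongly connected support and satisfies $x(\delta^-(U))=x(\delta^+(U))$ for all $U$.

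Traub and Vygen proved that (1) has a *strongly laminar* optimal dual solution. With complementary slackness, and with their dual weights doubled, the result reads as follows.

**Lemma 3.1** ([16]; see also [8, Proposition 3.1]). *One can compute in polynomial time an optimal solution $x$ of (1), a laminar family $\mathcal L$ of nonempty proper subsets of $V$, and weights $y_S>0$ for $S\in\mathcal L$, such that:*

1. *each $S\in\mathcal L$ has $x(\delta^-(S))=1$ and induces a strongly connected subgraph of the support of $x$;*
2. *each circulation $z$ on the support of $x$ has cost $\sum_{S\in\mathcal L}y_S\,z(\delta^-(S))$.*

*In particular, $\sum_{S\in\mathcal L} y_S=\mathsf{OPT}_{\mathsf{HK}}$.*

Let $S\in\mathcal L$. An *entrance* of $S$ is the head of a support arc in $\delta^-(S)$. An *exit* is the tail of a support arc in $\delta^+(S)$. A *passage* through $S$ is a walk in the support, inside $S$, from an entrance to an exit. Its cost is
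$$\mathrm{cost}_S(P)=\sum_{C\in\mathcal L,\ C\subsetneq S}y_C\cdot(\text{number of maximal subwalks of $P$ inside $C$}).$$
Define $\Delta_S$ as the maximum, over all entrances $a$ and exits $b$, of the cost of a cheapest passage from $a$ to $b$. It can be found by shortest path computations, and it is $0$ for a singleton.

## 4 Imbalance and Spanning Walks

In this section $D$ is a strongly connected digraph with vertex set $N$ and a root $r\in N$.

**Definition 4.1.** The *imbalance* of an arc set $T$ on $U\subseteq N$ is
$$b_T(U)=|T\cap\delta^-(U)|-|T\cap\delta^+(U)|.$$
A nonempty set $X\subseteq U$ is *initial in $U$* if no arc of $D$ goes from $U\setminus X$ to $X$. Let $s(U)$ be the largest number of pairwise disjoint sets that are initial in $U$.

The function $b_T$ is modular, since it is the sum over $U$ of in-degree minus out-degree in $T$. We prove the next theorem in Section 6.

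**Theorem 4.2.** *Let $\rho:2^N\to\mathbb Z$ be submodular, with $\rho(\emptyset)=\rho(N)=0$. Suppose that*
$$\rho(U)\ge s(U)-[r\in U]\qquad\text{for all }\emptyset\ne U\subsetneq N.$$
*Then $D$ has a spanning arborescence $T$ rooted at $r$ with $b_T(U)\le\rho(U)$ for all $U\subseteq N$.*

To complete such a tree to a walk, we use a standard consequence of Hall's theorem.

**Lemma 4.3.** *Let $\kappa:N\to\mathbb Z_{\ge0}$ and $\beta:N\to\mathbb Z$ satisfy $\beta(N)=0$ and $\beta(U)\le\kappa(\Gamma(U))$ for all $U\subseteq N$. Then there is an integer vector $f\ge0$ on the arcs of $D$ such that, for every $v$,*
$$f(\delta^+(v))-f(\delta^-(v))=\beta(v)\qquad\text{and}\qquad f(\delta^-(v))\le\kappa(v).$$

*Proof.* Consider a transportation problem between two copies of $N$. The first copy of $v$ has supply $\kappa(v)+\beta(v)$, and the second has demand $\kappa(v)$. We may ship from $u$ to $v$ if $u=v$ or $(u,v)$ is an arc.

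The supplies are nonnegative because $-\beta(v)=\beta(N\setminus\{v\})\le\kappa(v)$. Total supply equals total demand. Hall's condition is $\kappa(U)+\beta(U)\le\kappa(U)+\kappa(\Gamma(U))$, which holds by assumption. So an integral solution exists. Let $f(u,v)$ be the amount shipped from $u$ to $v\neq u$. $\square$

**Theorem 4.4.** *Let $r,t\in N$, possibly equal, and let $\kappa:N\to\mathbb Z_{\ge0}$. Suppose that*
$$s(U)\le\kappa(\Gamma(U))+[t\in U]\qquad\text{for all }\emptyset\ne U\subsetneq N.\tag{2}$$
*Then $D$ has a walk from $r$ to $t$ whose vertex sequence contains each $v\in N$ at least once and at most $\kappa(v)+1$ times.*

*Proof.* Put $\rho(U)=\kappa(\Gamma(U))+[t\in U]-[r\in U]$. The function $U\mapsto\kappa(U\cup\Gamma(U))$ is a weighted coverage function, and $\rho$ differs from it by a modular function. Hence $\rho$ is submodular. It vanishes on $\emptyset$ and $N$, and (2) is the remaining hypothesis of Theorem 4.2. Let $T$ be the resulting arborescence.

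Set $\beta(v)=b_T(\{v\})+[v=r]-[v=t]$. Then $\beta(N)=0$ and $\beta(U)\le\kappa(\Gamma(U))$ for all $U$, so Lemma 4.3 gives a vector $f$. The multigraph $T+f$ is connected and spanning. Its out-degree minus in-degree at $v$ is $[v=r]-[v=t]$. It therefore has an Euler trail from $r$ to $t$.

The in-degree of $v$ in $T+f$ is at most $\kappa(v)+[v\ne r]$. The number of occurrences of $v$ in the trail is this in-degree plus $[v=r]$. $\square$

## 5 Bounding the Integrality Gap

Let $x$ be feasible for (1), let $S\subseteq V$, and let $N$ be a partition of $S$. Define a digraph $D$ on $N$ with an arc from $C$ to $C'\ne C$ whenever the support of $x$ has such an arc. Set $\kappa(C)=\lceil x(\delta^-(C))\rceil$. For $U\subseteq N$, let $\bar U$ be the union of the parts in $U$.

**Lemma 5.1.** *For every $\emptyset\ne U\subsetneq N$,*
$$s(U)\le\kappa(\Gamma(U))+x\big(\delta^+(\bar U)\cap\delta^+(S)\big).$$

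*Proof.* If $X$ is initial in $U$, then all support arcs entering $\bar X$ come from outside $\bar U$. They have total value at least $1$. Summing over disjoint initial sets gives
$$s(U)\le x(\delta^-(\bar U))=x(\delta^+(\bar U)).$$
Each support arc leaving $\bar U$ either leaves $S$ or enters a part in $\Gamma(U)$. $\square$

**Theorem 5.2.** *For every feasible solution $x$ of (1), the support of $x$ contains a tour that enters each vertex $v$ at most $\lceil x(\delta^-(v))\rceil+1$ times.*

*Proof.* Take $S=V$, partitioned into singletons. The last term in Lemma 5.1 vanishes, so Theorem 4.4 applies with $r=t$. $\square$

The additive $1$ is necessary. The bidirected Petersen graph has the feasible solution $x\equiv1/3$, with all in-degrees equal to $1$, but it has no Hamiltonian cycle.

*Proof of Theorem 1.1.* Let $x$ be optimal and put $d_v=x(\delta^-(v))\ge1$. Then $\mathsf{OPT}_{\mathsf{HK}}=\sum_v w(v)d_v\ge w(V)$. Theorem 5.2 gives a tour of cost at most
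$$\sum_v w(v)(\lceil d_v\rceil+1)\le \mathsf{OPT}_{\mathsf{HK}}+2w(V).$$
If every $d_v$ is an integer, the left side equals $\mathsf{OPT}_{\mathsf{HK}}+w(V)$. $\square$

We turn to arbitrary costs and fix $x,\mathcal L,y$ as in Lemma 3.1. Let $S\in\mathcal L\cup\{V\}$ with $|S|\ge2$. The *children* of $S$ are the maximal members of $\mathcal L$ properly contained in $S$. Partition $S$ into its children and the remaining single vertices, and let $D_S$ be the digraph on this partition. It is strongly connected and has at least two vertices. Every child $C$ has $\kappa(C)=1$.

**Lemma 5.3.** *Let $a$ be an entrance and $b$ an exit of $S\in\mathcal L$. Below, sums range over the sets $C\in\mathcal L$ with $C\subsetneq S$.*

1. *Some passage from $a$ to $b$ costs at most $\sum_C y_C$.*
2. *Some passage from $a$ to $b$ visits all of $S$ and costs at most $\sum_C(2y_C+\Delta_C)$.*

*Proof.* We use induction on $|S|$. Singletons are trivial. Otherwise, let $r$ and $t$ be the vertices of $D_S$ that contain $a$ and $b$.

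Given a walk from $r$ to $t$ in $D_S$, represent each of its arcs by a support arc. This assigns an entrance and an exit to every occurrence of a child. We use $a$ at the start of the walk and $b$ at its end. They are an entrance and an exit of any children that contain them.

Inserting a passage at each occurrence of a child gives a passage through $S$. An occurrence of $C$ that is expanded into $P$ contributes $y_C+\mathrm{cost}_C(P)$ to its cost. The other vertices of $D_S$ contribute nothing.

For the first statement, take a simple path in $D_S$ and expand it by induction.

For the second, we verify (2). The last term in Lemma 5.1 is at most $x(\delta^+(S))=1$. If $t\notin U$, it is strictly less than $1$, because a support arc leaves $S$ from $b\notin\bar U$. Since $s(U)$ and $\kappa(\Gamma(U))$ are integers, (2) follows.

Theorem 4.4 now gives a spanning walk of $D_S$ in which each child $C$ occurs once or twice. Expand one occurrence into a passage covering $C$, by induction. Expand the other, if present, into a passage of cost at most $\Delta_C$. The total contribution of $C$ is at most
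$$2y_C+\Delta_C+\sum_{C'\in\mathcal L,\ C'\subsetneq C}(2y_{C'}+\Delta_{C'}).$$
Summing over the children proves the claim. $\square$

*Proof of Theorem 1.2.* Apply Lemma 5.1 and Theorem 4.4 to $D_V$ with $r=t$, and read the resulting walk cyclically. It is spanning and visits each child of $V$ at most twice. Expand it as in the last step of the preceding proof. By Lemma 3.1, the resulting tour costs at most
$$\sum_{S\in\mathcal L}(2y_S+\Delta_S)=2\,\mathsf{OPT}_{\mathsf{HK}}+\sum_{S\in\mathcal L}\Delta_S.$$
The first part of Lemma 5.3 gives $\sum_S\Delta_S\le\sum_C(\mathr{depth}(C)-1)\,y_C$, which is the second inequality. $\square$

**Corollary 5.4.** *Let $(\mathcal L,y)$ be as in Lemma 3.1.*

1. *If every set of $\mathcal L$ has depth at most $d$, then $\mathsf{OPT}\le(d+1)\,\mathsf{OPT}_{\mathsf{HK}}$.*
2. *Let $0\le\theta<1$. Suppose that every $S\in\mathcal L$ satisfies $\Delta_S\le\theta\sum_{C}(y_C+\Delta_C)$, where $C$ ranges over the children of $S$. Then $\mathsf{OPT}\le\big(2+\frac{\theta}{1-\theta}\big)\mathsf{OPT}_{\mathsf{HK}}$, regardless of the depth.*

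*Proof.* The first statement is immediate. For the second, summing the hypothesis gives $\sum_S\Delta_S\le\theta\big(\mathsf{OPT}_{\mathsf{HK}}+\sum_S\Delta_S\big)$. $\square$

The inequality in the second hypothesis always holds with $\theta=1$. It remains open whether the term $\sum_S\Delta_S$ can be removed from Theorem 1.2. That would show that the gap for general costs is exactly $2$.

## 6 Existence of an Arborescence of Small Imbalance

We now prove Theorem 4.2. All arborescences in this section are rooted at $r$.

For a spanning arborescence $T$, let $g_T=b_T-\rho$. This function is integer-valued and supermodular, and it vanishes on $\emptyset$ and $N$. Put
$$\mu=\min_T\max_{U\subseteq N}g_T(U),$$
and assume for a contradiction that $\mu\ge1$.

Call $T$ *optimal* if it attains this minimum. Call $U$ *critical* for an optimal $T$ if $g_T(U)=\mu$. By supermodularity, the critical sets of $T$ are closed under union and intersection. Let $K(T)$ be the smallest one. Critical sets are nonempty and different from $N$. By integrality,
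$$g_T(U)\le\mu-1\qquad\text{whenever }K(T)\not\subseteq U.\tag{3}$$

### 6.1 Exchanges

Let $T$ be optimal. Let $(u,v)\notin T$ be an arc such that $u\in K(T)$ and $v$ is not on the $r$–$u$ path of $T$. Let $p$ be the parent of $v$ in $T$. Then
$$T'=T-(p,v)+(u,v)$$
is a spanning arborescence. We call this operation an *exchange*, with *tails* $u$ and $p$. It satisfies
$$g_{T'}(U)=g_T(U)+[p\in U]-[u\in U].\tag{4}$$

**Lemma 6.1.** *The arborescence $T'$ is optimal, and $p\in K(T')$.*

*Proof.* We have $g_T(U)-[u\in U]\le\mu-1$ for every $U$. This follows from optimality if $u\in U$, and from (3) otherwise. By (4), $g_{T'}(U)\le\mu-1+[p\in U]$. Both statements follow. $\square$

A *pair* $(F,T)$ consists of an optimal $T$ and a sub-arborescence $F\subseteq T$ containing $r$. We regard the arcs of $F$ as frozen. Let $\mathcal C(F,T)$ consist of $T$ and all arborescences obtainable from it by sequences of exchanges that remove no arc of $F$. Define
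$$A(F,T)=\bigcup_{T'\in\mathcal C(F,T)}K(T').$$
If $T'\in\mathcal C(F,T)$ and $(F',T')$ is a pair with $F\subseteq F'$, then by definition
$$\mathcal C(F',T')\subseteq\mathcal C(F,T)\qquad\text{and}\qquad A(F',T')\subseteq A(F,T).\tag{5}$$

**Lemma 6.2.** *Let $(F,T)$ be a pair, and write $A=A(F,T)$.*

1. *Every arc of $T$ whose tail is outside $A$ belongs to all members of $\mathcal C(F,T)$.*
2. *The set $A$ is critical for $T$.*
3. *If $(u,v)$ is an arc of $D$ with $u\in V(F)\cap A$ and $v\notin V(F)$, then some member of $\mathcal C(F,T)$ contains $F+(u,v)$.*

*Proof.* By Lemma 6.1, both tails of every permitted exchange lie in $A$. This proves the first statement.

For the second, let $M$ be the largest subset of $A$ that is critical for $T$. It exists because $K(T)\subseteq A$ and critical sets are closed under union. Suppose $M\neq A$. Then there is a sequence $T=T_0,\dots,T_i$ of permitted exchanges, with $i\geq 1$, in which $T_i$ is the first member satisfying $K(T_i)\not\subseteq M$.

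All exchanges before the last have both tails in $M$. By (4), $g_{T_{i-1}}$ and $g_T$ therefore agree on all supersets of $M$. Let $u\in K(T_{i-1})\subseteq M$ and $p\in K(T_i)$ be the tails of the last exchange, and write $K=K(T_i)$.

If $p\in M$, then $M$ is critical for $T_i$, which contradicts $K\not\subseteq M$. So $p\notin M$. Then $g_{T_i}(M)=\mu-1$ by (4), and $g_{T_i}(M\cap K)\le\mu-1$ by (3). Supermodularity gives
$$g_{T_i}(M\cup K)\ge(\mu-1)+\mu-(\mu-1)=\mu.$$
The set $M\cup K$ contains both tails of every exchange in the sequence, so it is critical for $T$ as well. It lies in $A$ and is larger than $M$, a contradiction.

For the third statement, choose $T'\in\mathcal C(F,T)$ with $u\in K(T')$. If $(u,v)\in T'$, we are done. Otherwise, note that the $r$–$u$ path of $T'$ lies in $F$ and so avoids $v$. We may therefore insert $(u,v)$ by an exchange. The removed arc has head $v$, so it is not in $F$. $\square$

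### 6.2 A Largest Frozen Subtree

Call a pair $(F,T)$ *blocked* if no leaf of $F$ lies in $A(F,T)$.

**Lemma 6.3.** *A blocked pair exists.*

*Proof.* Let $T_0$ be optimal, and let $F_0$ be the single vertex $r$. The set $A(F_0,T_0)$ is critical, so it is not $N$. Choose a simple path $r=v_0,\dots,v_m$ that ends outside it. Let $F_i$ be its initial segment ending at $v_i$.

As long as $v_i\in A(F_i,T_i)$, use Lemma 6.2(3) to choose $T_{i+1}\in\mathcal C(F_i,T_i)$ containing $F_{i+1}$. By (5), the process stops at some $i\le m$ with $v_i\notin A(F_i,T_i)$. Since $v_i$ is the only leaf of $F_i$, this pair is blocked. $\square$

Fix a blocked pair $(F,T)$ with $|V(F)|$ as large as possible. Write $\mathcal C=\mathcal C(F,T)$ and $A=A(F,T)$. Maximality has the following consequence.

> $(\ast)$ Let $(F',T')$ be a pair with $T'\in\mathcal C$, where $F'$ is obtained from $F$ by attaching one path that ends at a vertex $v\notin V(F)$. Then $v\in A(F',T')\subseteq A$.

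Indeed, every other leaf of $F'$ is a leaf of $F$, and so lies outside $A(F',T')$ by (5). If $v$ did too, then $(F',T')$ would be a larger blocked pair.

Given any $v\notin V(F)$, we can attach to $F$ the rest of the $r$–$v$ path of $T$. Hence $(\ast)$ yields
$$N\setminus V(F)\subseteq A.\tag{6}$$

Call a vertex $a\notin V(F)$ a *source* if its parent in $T$ lies outside $A$. By (6), this parent belongs to $F$. By Lemma 6.2(1), it is the parent of $a$ in every member of $\mathcal C$.

**Lemma 6.4.** *There is no simple path $v_0,\dots,v_m$ in $D$, with $m\ge1$, such that*

- *$v_0$ is a source or belongs to $V(F)\cap A$;*
- *$v_1,\dots,v_m\notin V(F)$; and*
- *$v_m$ is a source.*

*Proof.* Suppose that such a path exists. If $v_0\in V(F)$, let $F_0=F$. Otherwise, let $F_0$ be $F$ together with the arc of $T$ entering $v_0$. Put $T_0=T$. Then $v_0\in A(F_0,T_0)$, by assumption in the first case and by $(\ast)$ in the second.

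Now suppose that $i<m$, $T_i\in\mathcal C$ and $v_i\in A(F_i,T_i)$. Lemma 6.2(3) and (5) give $T_{i+1}\in\mathcal C$ containing $F_{i+1}=F_i+(v_i,v_{i+1})$. By $(\ast)$, we have $v_{i+1}\in A(F_{i+1},T_{i+1})$.

We thus reach $T_m\in\mathcal C$ in which the parent of $v_m$ is $v_{m-1}\in A$. This is impossible for a source. $\square$

**Lemma 6.5.** *There are at most $s(A)$ sources.*

*Proof.* For a source $a$, let $X_a$ be the set of vertices from which $a$ can be reached within $A$. This set is initial in $A$.

The set $X_a$ contains no vertex of $F$. Otherwise, take a simple path within $A$ from such a vertex to $a$. Its segment starting at the last vertex of $F$ contradicts Lemma 6.4. The same lemma now shows that $X_a$ contains no source other than $a$.

Suppose that $X=X_a\cap X_{a'}$ is nonempty for sources $a$ and $a'$. Since $r\notin X$, some arc of $T$ enters $X$. The set $X$ is initial in $A$, so the tail of this arc lies outside $A$. Its head is therefore a source in both $X_a$ and $X_{a'}$, which forces $a=a'$. Thus the sets $X_a$ are pairwise disjoint. $\square$

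*Proof of Theorem 4.2.* Every arc of $T\setminus F$ has its head outside $V(F)$, and hence in $A$ by (6). So none of these arcs leaves $A$. Those that enter $A$ are exactly the parent arcs of the sources. Lemma 6.5 gives
$$b_{T\setminus F}(A)\le s(A).$$

Since the pair is blocked, every vertex of $V(F)\cap A$ has out-degree at least $1$ in $F$. Its in-degree in $F$ is $1$, except that $r$ has in-degree $0$. Hence
$$b_F(A)\le-[r\in A].$$

The set $A$ is critical by Lemma 6.2(2), so $\emptyset\ne A\subsetneq N$ and the hypothesis of the theorem applies to it. Adding the two inequalities, we obtain
$$b_T(A)\le s(A)-[r\in A]\le\rho(A).$$
This contradicts $g_T(A)=\mu\ge1$. Therefore $\mu=0$, and any optimal arborescence satisfies the theorem. $\square$

## References

[1] H.-C. An, R. Kleinberg, and D. B. Shmoys. Approximation algorithms for the bottleneck asymmetric traveling salesman problem. In *APPROX*, 2010.

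[2] N. Anari and S. Oveis Gharan. Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. In *FOCS*, 2015.

[3] A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan, and A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. *Operations Research*, 65, 2017.

[4] M. Charikar, M. X. Goemans, and H. Karloff. On the integrality ratio for the asymmetric traveling salesman problem. *Mathematics of Operations Research*, 31:245–252, 2006.

[5] A. M. Frieze, G. Galbiati, and F. Maffioli. On the worst-case performance of some algorithms for the asymmetric traveling salesman problem. *Networks*, 12:23–39, 1982.

[6] M. Fürer and B. Raghavachari. Approximating the minimum-degree Steiner tree to within one of optimal. *Journal of Algorithms*, 17, 1994.

[7] T. Gallai and A. N. Milgram. Verallgemeinerung eines graphentheoretischen Satzes von Rédei. *Acta Sci. Math. (Szeged)*, 21, 1960.

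[8] M. Hajiaghayi and C. Yun. A common improved bound for asymmetric TSP and path TSP. arXiv:2611.18498, 2026.

[9] P. E. Haxell. A condition for matchability in hypergraphs. *Graphs and Combinatorics*, 11, 1995.

[10] B. Jackson and N. C. Wormald. $k$-walks of graphs. *Australasian Journal of Combinatorics*, 2, 1990.

[11] A. Köhne, V. Traub, and J. Vygen. The asymmetric traveling salesman path LP has constant integrality ratio. *Mathematical Programming*, 183:379–395, 2020.

[12] M. Las Vergnas. Sur les arborescences dans un graphe orienté. *Discrete Mathematics*, 15, 1976.

[13] OpenAI. *The strong thin tree conjecture* and *A polynomial-time construction of strong thin trees*. Preprints, github.com/openai/math, 2026.

[14] O. Svensson. Approximating ATSP by relaxing connectivity. In *FOCS*, 2015.

[15] O. Svensson, J. Tarnawski, and L. A. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM*, 67, Article 37, 2020.

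[16] V. Traub and J. Vygen. An improved approximation algorithm for the asymmetric traveling salesman problem. *SIAM Journal on Computing*, 51:139–173, 2022.

[17] V. Traub and J. Vygen. *Approximation Algorithms for Traveling Salesman Problems*. Cambridge University Press, 2025.

[18] J. Vygen. Better approximation guarantee for asymmetric TSP. arXiv:2603.14334, 2026.

[19] S. Win. On a connection between the existence of $k$-trees and the toughness of a graph. *Graphs and Combinatorics*, 5, 1989.

[20] *A sharp arc-connectivity condition for spanning closed trails*. arXiv:2612.35040, 2026.
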